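# Delta-Rule Attention Non-Collapse under Read–Erase Balance

Claude

*Autonomous unpublished manuscript*

## Abstract

Delta-rule layers forget through products of key-dependent matrices. We bound the singular values of the resulting attention matrix without assuming isotropy. Consider a contractive linear recurrence with queries of norm at most one. Suppose that, conditionally on the past, no direction is read more than $\kappa$ times as strongly as it is erased. We prove that the positive exponential moments of its squared singular values are bounded by those of a geometric law with mean $\kappa$. The bound does not involve the state dimension, and a scalar memory cell attains it asymptotically.

For DeltaNet with unit step, independent i.i.d. unit queries and keys with a common second moment $\Sigma$, and context length $\ell$ much larger than the dimension, the stable rank is at least $(1-o(1))\ell/\log_2\ell$. The squared-singular-value effective rank is at least $0.409\,\ell$, and it is at most $0.462\,\ell$ when $\|\Sigma\|\to0$. For DeltaNet on i.i.d. unit query–key pairs of any joint law, with a context long enough to overwrite every direction, one covariance ratio determines the stable rank up to a logarithmic factor. A norm bound extends to gated delta rules on dependent streams whose forecasts are balanced several tokens ahead.

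## 1 Introduction

A linear-time sequence layer applies a causal $\ell\times\ell$ matrix $M$ to its values. The singular values of $M$ tell us whether the layer uses many token directions or collapses onto a few. For State Space Duality (SSD) mixers $M=L\odot QK^\top$, Anonymous (2027) prove non-collapse under Haar and Gaussian models of the queries and keys. Their experiments do not confirm the Haar model on trained checkpoints. They close by asking about the gated delta rule, in which the scalar mask $L$ becomes a product of noncommuting, content-dependent matrices. What prevents collapse for such a layer, and does the answer require isotropic data?

A lookup table suggests an answer. Suppose each write overwrites one address and each read returns the latest value stored at one address. The squared singular values of $M$ then count how often each written value is read. If every address is read and written equally often, these counts are geometric and the largest is about $\log_2\ell$. This holds however unequal the frequencies of the addresses are.

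A delta-rule memory has no addresses. Its keys overlap, and each write disturbs many earlier ones. Our main theorem shows that this interference cannot raise the exponential moments of the spectrum above the geometric ones. The only statistical hypothesis is a balance between reading and erasing. For DeltaNet on i.i.d. tokens we prove that such a balance is also necessary, up to a logarithm.

### 1.1 Related Work

Rank collapse was identified for softmax attention by Dong et al. (2021). Spectra of softmax matrices in random models were studied by Nait Saada et al. (2025) and Li & Yao (2026). The closest work is Anonymous (2027). In their low-rank model, the stable rank is $\Omega(\ell/\log^2\ell)$ when $\|L\|$ is bounded, and it stays bounded when there is no decay. Our results allow anisotropic and dependent tokens, matrix transitions, and the absence of decay.

The delta rule entered linear attention through Schlag et al. (2021), and was gated by Yang et al. (2025) and the Kimi Team (2025). Nazari & Rusch (2026) study the rank of its recurrent state, which is a different matrix from $M$. Hartl et al. (2026), Hu et al. (2026) and Sabău (2027) analyze how long stored values survive. The last two use a telescoping erasure budget, which we also use. Hassibi et al. (1996) bound the worst-case energy gain of the delta rule when it is read at its own keys. We know of no earlier dimension-free bound on the spectrum of $M$ for other queries and arbitrary key laws.

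Our tools come from matrix concentration (Lieb, 1973; Tropp, 2011; 2012). Huang et al. (2022) bound a single product of random contractions, whereas the entries of $M$ involve all partial products at once. We use a time-varying Sz.-Nagy dilation (see Dewilde & van der Veen, 1998), a known pinching consequence of Lieb's theorem (see Carlen & Lieb, 2018), and an absorption step modeled on Khasminskii's lemma. The new ingredient is a $d\times d$ recursion that bounds the trace exponential of the full token-side matrix (Lemma 2). Large random Riccati recursions, which appear in one of our proofs, were studied by Vakili & Hassibi (2008).

### 1.2 Recurrent Attention Model

For one value channel, let $x_0=0\in\mathbb R^d$ and
$$x_t=A_tx_{t-1}+b_tv_t,\qquad y_t=q_t^\top x_t,\qquad 1\le t\le\ell. \tag{1}$$
Write $A_{i:j}=A_i\cdots A_{j+1}$, with $A_{j:j}=I$. Then $y=Mv$, where
$$M_{ij}=\mathbf 1_{\{i\ge j\}}\,q_i^\top A_{i:j}b_j .$$
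Two families are of interest.

1. **Gated delta rules.** Here
$$A_t=(I-\beta_tk_tk_t^\top)D_t,\qquad b_t=\beta_tk_t, \tag{2}$$
with $|k_t|=1$, $0\le\beta_t\le1$, and $D_t$ diagonal with entries in $[0,1]$. DeltaNet has $D_t=I$, Gated DeltaNet has scalar $D_t$, and Kimi Delta Attention has diagonal $D_t$.
2. **Decay mixers with normalized input.** Here $A_t=D_t$ and $b_t=(I-D_t^2)^{1/2}k_t$ with $|k_t|\le1$. Scalar gates give the SSD matrix of Dao & Gu (2024) with rescaled columns.

We write $\|\cdot\|$ for the operator norm. The stable rank is $\operatorname{srank}(M)=\|M\|_F^2/\|M\|^2$. The effective rank $\operatorname{erank}_2(M)$ is the exponential of the Shannon entropy of the weights $s_j(M)^2/\|M\|_F^2$. Both are zero when $M=0$.

### 1.3 Contribution

- **A sharp, dimension-free spectral inequality.** For contractive recurrences with balanced reads, a geometric law bounds the spectrum (Theorem 1). A norm bound persists for gated delta rules under a weaker, look-ahead form of balance (Theorem 2).
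- **A collapse criterion and a nearly universal rank.** For DeltaNet on long i.i.d. streams, one covariance ratio determines the stable rank up to a logarithm (Theorem 3). With unit step and independent, matched queries and keys, we obtain optimal lower constants. If the covariance is also diffuse, the effective rank lies in a narrow interval for every token law (Theorem 4).
- **A separation between erasure and decay.** In the matched model, at long context, DeltaNet comes within a logarithm of the best trade-off between memory and rank. Scalar masks chosen independently of the tokens can miss it by a factor of order $d$ (Theorem 5).

## 2 Distribution-Free Theory of Rank Non-Collapse

### 2.1 Balanced Contractive Mixers

**Assumption 1 (Contractive recurrence).** The triples $(A_t,b_t,q_t)$ are adapted to a filtration $(\mathcal F_t)$, with $|q_t|\le1$ and $A_tA_t^\top+b_tb_t^\top\preceq I$.

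Both families in Section 1.2 satisfy this when $|q_t|\le1$, whatever the dependence of the gates on the input. For (2), the last sum is at most $I-2\beta_t(1-\beta_t)k_tk_t^\top$.

Define the *erasure operators*
$$\Delta_t=I-A_t^\top A_t\quad(1\le t\le\ell),\qquad \Delta_{\ell+1}=I .$$
Thus $z^\top\Delta_tz$ is the energy that token $t$ removes from a stored vector $z$.

**Assumption 2 (Read–erase balance).** For some $\kappa>0$, one of the following holds.

(a) For $1\le t\le\ell$,
$$\mathbb E[A_t^\top q_tq_t^\top A_t\mid\mathcal F_{t-1}]\preceq\kappa\,\mathbb E[\Delta_t\mid\mathcal F_{t-1}].$$

(b) The queries are independent of one another and of the transitions, and for $1\le t\le\ell$,
$$\mathbb E\,q_tq_t^\top\preceq\kappa\,\mathbb E[\Delta_{t+1}\mid A_1,\dots,A_t].$$

Neither alternative requires stationarity or a spectral gap. A direction may be erased arbitrarily rarely, provided that it is read rarely too.

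Let $G$ be the symmetric matrix with entries $G_{ij}=q_i^\top A_{i:j}q_j$ for $i\ge j$. Let $N_\kappa$ be geometric on $\{0,1,2,\dots\}$ with mean $\kappa$.

**Theorem 1 (Geometric domination).** *Under Assumptions 1 and 2, $MM^\top\preceq G$. Put $m=\sum_t\mathbb E|q_t|^2\le\ell$. For every real $\theta$ with $\kappa(e^\theta-1)<1$,*
$$\mathbb E\operatorname{tr}\big(e^{\theta G}-I\big)\le\frac{m\,(e^\theta-1)}{1-\kappa(e^\theta-1)}=\frac m\kappa\big(\mathbb Ee^{\theta N_\kappa}-1\big). \tag{3}$$
*For $\theta>0$, the same bound holds with $MM^\top$ in place of $G$. For every $\kappa$, there is a mixer with $d=1$ for which the ratio of the two sides of (3) tends to one as $\ell\to\infty$, at every admissible $\theta\ne0$.*

**Corollary 1 (Non-collapse).** *Under Assumptions 1 and 2, the following hold.*

*(i) Let $\ell\to\infty$ with $\kappa$ bounded away from zero. Both in expectation and with probability tending to one,*
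$$\|M\|^2\le(1+o(1))\frac{\log\ell}{\log(1+1/\kappa)}.$$

*(ii) For every $\ell$,*
$$\mathbb E\operatorname{erank}_2(M)\ge\frac{(\mathbb E\|M\|_F^2)^2}{(1+2\kappa)\ell}.$$

Hence a balanced head with bounded $\kappa$ and $\|M\|_F^2\asymp\ell$ has stable rank $\Omega_{\mathbb P}(\ell/\log\ell)$ and expected effective rank $\Theta(\ell)$.

### 2.2 Dependent Token Streams

In text, one token can nearly determine the next, so balance may fail at a single step. For a norm bound, it is enough that balance holds for forecasts made some distance ahead.

**Theorem 2 (Look-ahead balance).** *Consider a gated delta rule (2) with $(q_t,k_t,\beta_t,D_t)$ adapted and $|q_t|\le1$. Suppose that for an integer $T\ge1$, every $t\ge0$, and every $i\le\ell$ with $t+T<i\le t+2T$,*
$$\mathbb E[q_iq_i^\top\mid\mathcal F_t]\preceq\kappa\,\mathbb E[\beta_ik_ik_i^\top+I-D_i\mid\mathcal F_t]. \tag{4}$$
*Then*
$$\mathbb E\|M\|^2\le1200\,(\kappa+1)\,T^2\log(1+\ell).$$

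For example, let the tokens be functions of a stationary Markov chain whose $T$-step transition probabilities are within a factor two of the stationary ones. Then the unconditional form of (4) with constant $\kappa$ implies (4) with constant $4\kappa$.

The diagonal of $M$ gives $\|M\|_F^2\ge\sum_t\beta_t^2(q_t^\top k_t)^2$. Whenever this sum is of order $\ell$, Theorem 2 gives stable rank $\Omega_{\mathbb P}\big(\ell/((\kappa+1)T^2\log\ell)\big)$.

### 2.3 DeltaNet on I.I.D. Tokens

In this section $D_t=I$, and $\beta_t=\beta\in(0,1]$ is fixed. The pairs $(q_t,k_t)$ are i.i.d. pairs of unit vectors. Their joint law and the dimension $d$ may depend on $\ell$. Put $\Sigma_Q=\mathbb Eq_tq_t^\top$ and $\Sigma_K=\mathbb Ek_tk_t^\top$.

**Theorem 3 (Collapse criterion).** *Suppose that $\ell\,\lambda_{\min}(\Sigma_K)\to\infty$, and let*
$$\kappa_*=\big\|\Sigma_K^{-1/2}\Sigma_Q\Sigma_K^{-1/2}\big\|\ge1 .$$
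*With probability tending to one,*
$$\frac{\beta\ell}{5\kappa_*\log\ell}\le\operatorname{srank}(M)\le(1+o(1))\frac{\beta\ell}{\kappa_*}.$$

In this regime, the stable rank is $\ell^{o(1)}$ exactly when $\kappa_*=\ell^{1-o(1)}$. Collapse is caused by a direction that is read much more than it is written. Anisotropy shared by queries and keys does not cause it.

**Assumption 3 (Matched model).** We have $\beta=1$, the queries are independent of the keys, and $\Sigma_Q=\Sigma_K=\Sigma$. The two laws are otherwise arbitrary.

**Theorem 4 (Nearly universal rank).** *Under Assumption 3, let $\ell\to\infty$ with $d/\ell\to0$. Put*
$$c_0=\exp\Big(-\sum_{n\ge1}2^{-n-1}\,n\log n\Big)=0.4093\ldots$$

*(i) We have*
$$\operatorname{srank}(M)\ge(1-o_{\mathbb P}(1))\frac{\ell}{\log_2\ell},\qquad \operatorname{erank}_2(M)\ge(c_0-o_{\mathbb P}(1))\,\ell .$$
*Both constants are optimal.*

*(ii) If also $\|\Sigma\|\to0$, then*
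$$\operatorname{erank}_2(M)\le\big(e^2/16+o_{\mathbb P}(1)\big)\ell,\qquad e^2/16=0.4618\ldots$$
*In that case, every subsequential limit of the mean empirical law of $MM^\top$ has first three moments $1,3,13$, and its fourth moment lies in $[67,75]$.*

A large rank alone is not evidence of memory, since the identity matrix has the largest rank and remembers nothing. To measure both, define
$$\operatorname{mem}(M)=\sum_{i>j}(i-j)M_{ij}^2,\qquad \eta(M)=\frac{\mathbb E\operatorname{mem}(M)}{\ell\;\mathbb E\|M\|^2}.$$
For a deterministic matrix, $\ell\,\eta(M)$ is the stable rank times the energy-weighted mean lag.

**Theorem 5 (Memory–rank trade-off).**

*(i) Every recurrence (1) with state dimension $d$ satisfies $\operatorname{mem}(M)\le d(\ell-1)\|M\|^2$. Hence $\eta(M)\le d$.*

*(ii) Under Assumption 3, if $\ell\,\lambda_{\min}(\Sigma)\to\infty$, then DeltaNet satisfies*
$$\eta(M)\ge(1-o(1))\frac{d-1}{\log_2\ell}.$$

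*(iii) Take queries and keys as in Assumption 3. Let $L_{ij}=\mathbf 1_{\{i\ge j\}}\prod_{t=j+1}^ia_t$, with gates $a_t\in[0,1]$ independent of $(Q,K)$. Then*
$$\eta(L\odot QK^\top)\le\frac{\operatorname{tr}\Sigma^2}{\|\Sigma\|^2}.$$

If the eigenvalues of $\Sigma$ are proportional to $1,\tfrac12,\dots,\tfrac1d$, the bound in (iii) is below $\pi^2/6$ for every $d$ and every gate schedule. On the same tokens, at long context, DeltaNet achieves order $d/\log\ell$. Part (iii) does not cover models that first whiten the keys or rotate them by position.

## 3 Extremal Examples

**A memory cell attains Theorem 1.** Take $d=1$ and $p=1/(1+\kappa)$. Each token is independently a write, $(A,b,q)=(0,1,0)$, with probability $p$. Otherwise it is a read, $(A,b,q)=(1,0,1)$. Assumption 2(a) holds with equality, and $m/\kappa=p\ell$.

The matrix $G$ has one all-ones block for each maximal run of reads, so its nonzero eigenvalues are the run lengths. The expected number of runs of length $n$, divided by $\ell$, tends to $p^2(1-p)^n$ and is at most $(1-p)^n$. The condition on $\theta$ is equivalent to $(1-p)e^\theta<1$. Dominated convergence therefore gives
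$$\ell^{-1}\,\mathbb E\operatorname{tr}(e^{\theta G}-I)\to p\,\big(\mathbb Ee^{\theta N_\kappa}-1\big).$$

**A lookup table attains Theorem 4(i).** Take $d=\lceil\log\ell\rceil$ and $\beta=1$. Let all queries and keys be independent and uniform on the standard basis. Then $M_{ij}=1$ exactly when $j$ is the last time up to $i$ with $k_j=q_i$, and all other entries vanish. The columns have disjoint supports, so the squared singular values count the reads of each write.

At a fixed address, write and read opportunities alternate, and each succeeds independently with probability $1/d$. Given the past, the next success is a read with probability $\frac12+O(1/d)$. A window of $\lceil\log^3\ell\rceil$ tokens contains at least $2\log\ell$ successes, except with probability $e^{-\Omega(\log^2\ell)}$. Hence the mean empirical law tends to that of $N_1$. By (10) below, $\operatorname{erank}_2(M)/\ell\to c_0$ in probability.

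Fix $\varepsilon>0$ and put $n=\lfloor(1-\varepsilon)\log_2\ell\rfloor$. In a given window, the first successes at address 1 are a write followed by $n$ reads with probability $\ell^{-1+\varepsilon+o(1)}$. There are $\ell^{1-o(1)}$ disjoint windows, so $\|M\|^2\ge n$ with probability tending to one. Since $\|M\|_F^2\le\ell$, the stable-rank constant is attained too.

**Covariances cannot resolve the logarithm in Theorem 3.** If $q_t=k_t$ and $\beta=1$, then $M=I$ and the stable rank is $\ell$. The lookup table has stable rank about $\ell/\log_2\ell$. Both have $\kappa_*=1$.

## 4 Conclusion

For contractive recurrences, a balance between reading and erasing limits spectral concentration, and the scalar case is extremal. For DeltaNet on long i.i.d. streams, this balance decides whether the attention matrix collapses. In the matched model it allows a memory of about $d$ tokens together with nearly linear rank, whatever the covariance.

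Several questions remain. The two-sided criterion is proved only without decay gates. We do not show that $e^2/16$ is attained or that the factor $T^2$ is needed. Non-contractive transitions are not covered. The paper contains no experiments, and the balance constants of trained heads remain to be measured.

## AI Use Statement

The results and text were produced by an AI model. The proofs have not been checked by a human referee or a proof assistant.

## References

Anonymous. State space duality attention non-collapse. Under review, ICLR 2027.

Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2nd edition, 2010.

E. A. Carlen and E. H. Lieb. Some trace inequalities for exponential and logarithmic functions. *Bulletin of Mathematical Sciences*, 2018.

T. Dao and A. Gu. Transformers are SSMs: Generalized models and efficient algorithms through structured state space duality. *ICML*, 2024.

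P. Dewilde and A.-J. van der Veen. *Time-Varying Systems and Computations*. Kluwer, 1998.

Y. Dong, J.-B. Cordonnier, and A. Loukas. Attention is not all you need: Pure attention loses rank doubly exponentially with depth. *ICML*, 2021.

A.-R. Hartl, L. Zólyomi, M. List, G. Klambauer, S. Böck, and S. Hochreiter. Kronecker delta rule for long context linear attention. arXiv:2610.26834, 2026.

B. Hassibi, A. H. Sayed, and T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing*, 44, 1996.

Z. Hu, Y. Xu, S. Li, Z. Li, and W. Wang. Why edits erase untouched facts: Capacity separation in delta-rule memory. arXiv:2612.13272, 2026.

D. Huang, J. Niles-Weed, J. A. Tropp, and R. Ward. Matrix concentration for products. *Foundations of Computational Mathematics*, 22, 2022.

Kimi Team. Kimi Linear: An expressive, efficient attention architecture. arXiv:2510.26692, 2025.

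M. Li and J. Yao. Spectral degeneration of self-attention under isotropic score geometry. arXiv:2611.02778, 2026.

E. H. Lieb. Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Advances in Mathematics*, 11, 1973.

T. Nait Saada, A. Naderi, and J. Tanner. Mind the gap: A spectral analysis of rank collapse and signal propagation in attention layers. *ICML*, 2025.

P. Nazari and T. K. Rusch. On state reduction in linear attention. arXiv:2602.04852, 2026.

Ş. Sabău. How long can a delta-rule memory keep a changing fact? arXiv:2612.43991, 2027.

I. Schlag, K. Irie, and J. Schmidhuber. Linear transformers are secretly fast weight programmers. *ICML*, 2021.

J. A. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16, 2011.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

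A. Vakili and B. Hassibi. A Stieltjes transform approach for studying the steady-state behavior of random Lyapunov and Riccati recursions. *IEEE Conference on Decision and Control*, 2008.

S. Yang, J. Kautz, and A. Hatamizadeh. Gated delta networks: Improving Mamba2 with delta rule. *ICLR*, 2025.

## Proof Roadmap

Appendix A proves the main inequality. Appendix B applies it to windows of tokens. Appendix C combines it with a test vector, a determinant identity, and a lag computation. We use four standard facts, in which $H$ and $X$ are symmetric matrices.

- **(F1) Lieb's theorem.** The map $Z\mapsto\operatorname{tr}\exp(H+\log Z)$ is concave on positive definite matrices (Lieb, 1973). Consequently, for fixed $H$ and bounded random $X$,
$$\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp(H+\log\mathbb Ee^X)$$
(Tropp, 2012).
- **(F2) Golden–Thompson.** We have $\operatorname{tr}e^{H+X}\le\operatorname{tr}(e^He^X)$.
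- **(F3) Trace exponential.** The map $H\mapsto\operatorname{tr}e^H$ is convex and is increasing for $\preceq$. Its derivative in direction $X$ is $\operatorname{tr}(Xe^H)$.
- **(F4) Rank inequality.** If two $\ell\times\ell$ matrices differ by rank $r$, the empirical distribution functions of their singular values differ by at most $r/\ell$ (Bai & Silverstein, 2010, Appendix A).

## A The Trace-Exponential Inequality

**Roadmap.** We realize $G$ as a Gram matrix in a larger space. We then discard the erased coordinates one token at a time, which can only increase the trace exponential. The trace created by reads equals the trace discarded. Balance bounds the first of these by a fraction of the second, plus a term proportional to $m$.

### A.1 Dilation

Let $A_1,\dots,A_\ell$ be contractions, and put $B_t=(I-A_tA_t^\top)^{1/2}$. Let $\mathcal K_t=\mathbb R^d\oplus(\mathbb R^d)^{\ell-t}$. Define isometries $W_t:\mathcal K_t\to\mathcal K_{t-1}$ by
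$$W_t(x;u_{t+1},\dots,u_\ell)=(A_t^\top x;\,B_tx,u_{t+1},\dots,u_\ell).$$
Let $\iota_0,\dots,\iota_\ell$ be the inclusions of the blocks of $\mathcal K_0$. Define $V_t:\mathbb R^d\to\mathcal K_0$ by $V_tx=W_1\cdots W_t(x;0,\dots,0)$. Then
$$V_0=\iota_0,\qquad V_t=V_{t-1}A_t^\top+\iota_tB_t,\qquad V_i^\top V_j=A_{i:j}\quad(i\ge j).$$
Each $V_t$ is an isometry that depends only on $A_1,\dots,A_t$. The matrix $G$ is the Gram matrix of the vectors $\xi_t=V_tq_t$. It therefore has the same nonzero eigenvalues as $\sum_t\xi_t\xi_t^\top$.

Assumption 1 gives $b_tb_t^\top\preceq B_t^2$, so $b_t=B_tf_t$ for some $|f_t|\le1$. The map $Jv=\sum_{j=1}^\ell\iota_jf_jv_j$ is a contraction. We have $V_t^\top\iota_j=A_{t:j}B_j$ for $1\le j\le t$, and $V_t^\top\iota_j=0$ for $j>t$. Hence
$$x_t=V_t^\top Jv. \tag{5}$$
Thus $M=\Xi^\top J$, where $\Xi$ has columns $\xi_t$. This proves $MM^\top\preceq\Xi^\top\Xi=G$. In particular, each row of $M$ has norm at most one.

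### A.2 A Deterministic Recursion

**Lemma 1 (Compression).** *Let $W$ be an isometry, $Z\succ0$, and $Y$ symmetric. Then*
$$\operatorname{tr}\exp(\log Z+WYW^\top)-\operatorname{tr}Z\le\operatorname{tr}\exp\big(\log(W^\top ZW)+Y\big)-\operatorname{tr}(W^\top ZW).$$

*Proof.* The reflection $O=2WW^\top-I$ commutes with $WYW^\top$. Hence $f(Z)=\operatorname{tr}\exp(\log Z+WYW^\top)$ satisfies $f(OZO)=f(Z)$. By (F1), $f(Z)\le f\big((Z+OZO)/2\big)$.

The matrix $(Z+OZO)/2$ is block diagonal for the range of $W$ and its complement. Its first block is $W^\top ZW$. Its second block contributes $\operatorname{tr}Z-\operatorname{tr}(W^\top ZW)$ to $f$. ∎

**Lemma 2 (Trace recursion).** *Given symmetric $d\times d$ matrices $X_0,\dots,X_\ell$, set $Z_0^-=I$ and*
$$Z_t=\exp(\log Z_t^-+X_t),\qquad Z_{t+1}^-=I+A_{t+1}(Z_t-I)A_{t+1}^\top .$$
*Then*
$$\operatorname{tr}\Big(\exp\Big(\sum_{t=0}^\ell V_tX_tV_t^\top\Big)-I\Big)\le U, \tag{6}$$
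*where*
$$U:=\sum_{t=0}^\ell\big(\operatorname{tr}Z_t-\operatorname{tr}Z_t^-\big)=\sum_{t=0}^\ell\operatorname{tr}\big(\Delta_{t+1}(Z_t-I)\big). \tag{7}$$
*If all $X_t\succeq0$, then all $Z_t\succeq I$. If all $X_t\preceq0$, then all $Z_t\preceq I$.*

*Proof.* First note that
$$W_{t+1}^\top(Z_t\oplus I)W_{t+1}=Z_{t+1}^-\oplus I .$$
By induction, every $Z_t^-$ is positive definite, so the recursion is well defined. The sign assertions also follow by induction, because $Z\succeq I$ is equivalent to $\log Z\succeq0$, and $Z\preceq I$ is equivalent to $\log Z\preceq0$.

Define $Y_\ell=X_\ell$, and $Y_t=(X_t\oplus0)+W_{t+1}Y_{t+1}W_{t+1}^\top$ on $\mathcal K_t$ for $t<\ell$. Then $Y_0=\sum_tV_tX_tV_t^\top$. Put
$$\Gamma_t=\operatorname{tr}\exp\big(\log(Z_t^-\oplus I)+Y_t\big)-\operatorname{tr}(Z_t^-\oplus I).$$
Then $\Gamma_0$ is the left side of (6), and $\Gamma_\ell=\operatorname{tr}Z_\ell-\operatorname{tr}Z_\ell^-$. For $t<\ell$, the exponent in $\Gamma_t$ equals $\log(Z_t\oplus I)+W_{t+1}Y_{t+1}W_{t+1}^\top$. Lemma 1 gives
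$$\Gamma_t\le\Gamma_{t+1}+\operatorname{tr}Z_t-\operatorname{tr}Z_t^- .$$
Summing over $t$ proves (6).

Finally, for $t<\ell$,
$$\operatorname{tr}(Z_t-I)-\operatorname{tr}(Z_{t+1}^--I)=\operatorname{tr}\big(\Delta_{t+1}(Z_t-I)\big).$$
Together with $Z_0^-=I$ and $\Delta_{\ell+1}=I$, this proves (7). ∎

### A.3 Absorption

**Proposition 1 (Predictable reads).** *Let $(A_t)$ be adapted contractions. For $0\le t\le\ell$, let $C_t$ be $\mathcal F_t$-measurable, with $0\preceq C_t\preceq\kappa\,\mathbb E[\Delta_{t+1}\mid\mathcal F_t]$. For real $c$ with $\kappa c<1$,*
$$\mathbb E\operatorname{tr}\Big(\exp\Big(c\sum_tV_tC_tV_t^\top\Big)-I\Big)\le\frac{c\sum_t\mathbb E\operatorname{tr}C_t}{1-\kappa c}.$$

*Proof.* Apply Lemma 2 with $X_t=cC_t$. All matrices involved are bounded. For either sign of $c$, the matrix $c(Z_t-I)$ is positive semidefinite and $\mathcal F_t$-measurable.

By (F3), the function $u\mapsto\operatorname{tr}\exp(\log Z_t^-+uX_t)$ is convex. Its increment over $[0,1]$ is at most its derivative at $u=1$. Hence
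$$\operatorname{tr}Z_t-\operatorname{tr}Z_t^-\le c\operatorname{tr}(C_tZ_t)=c\operatorname{tr}C_t+\operatorname{tr}\big(C_t\,c(Z_t-I)\big).$$
The expectation of the last term is at most $\kappa c\,\mathbb E\operatorname{tr}\big(\Delta_{t+1}(Z_t-I)\big)$. Summing and using both expressions in (7) gives
$$\mathbb EU\le c\sum_t\mathbb E\operatorname{tr}C_t+\kappa c\,\mathbb EU .$$
Rearrange and apply (6). ∎

*Proof of Theorem 1.* Put $c=e^\theta-1$. Convexity of $u\mapsto e^{\theta u}$ on $[0,1]$ gives, for either sign of $\theta$,
$$e^{\theta zz^\top}\preceq I+c\,zz^\top\qquad(|z|\le1). \tag{8}$$

*Alternative (a).* Apply Lemma 2 with $X_0=0$ and $X_t=\theta q_tq_t^\top$. Then $Z_t$ is adapted and $c(Z_t-I)\succeq0$. By (F2) and (8), for $t\ge1$,
$$\operatorname{tr}Z_t-\operatorname{tr}Z_t^-\le c\,q_t^\top Z_t^-q_t=c|q_t|^2+q_t^\top A_t\,c(Z_{t-1}-I)\,A_t^\top q_t .$$
By Assumption 2(a), the last term has expectation at most $\kappa c\,\mathbb E\operatorname{tr}\big(\Delta_t(Z_{t-1}-I)\big)$. Sum over $t$, and add the nonnegative quantity $\kappa c\,\mathbb E\operatorname{tr}(Z_\ell-I)$ to the right side. By (7), we obtain $\mathbb EU\le cm+\kappa c\,\mathbb EU$. Now (6) gives (3).

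*Alternative (b).* Condition on the transitions, and put $C_t=\mathbb Eq_tq_t^\top$ and $C_0=0$. The inequality $\log x\le x-1$ and (8) give
$$\log\mathbb E_q\,e^{\theta\xi_t\xi_t^\top}\preceq c\,V_tC_tV_t^\top .$$
Applying (F1) and (F3) to one query at a time,
$$\mathbb E_q\operatorname{tr}\exp\Big(\theta\sum_t\xi_t\xi_t^\top\Big)\le\operatorname{tr}\exp\Big(c\sum_tV_tC_tV_t^\top\Big).$$
Proposition 1, with the filtration generated by the transitions, gives (3).

The equality in (3) follows from $\mathbb Ee^{\theta N_\kappa}=1/(1-\kappa c)$. The statement for $MM^\top$ follows from (F3). Sharpness was proved in Section 3. ∎

*Proof of Corollary 1.* For (i), put $\varepsilon=1/\log\ell$ and $\theta=\log\big(1+(1-\varepsilon)/\kappa\big)$. By concavity, $\theta\ge(1-\varepsilon)\log(1+1/\kappa)$. Theorem 1 gives
$$\mathbb Ee^{\theta\|M\|^2}\le1+\frac{\ell\log\ell}{\kappa}.$$
Jensen's inequality gives the bound in expectation. Markov's inequality gives it with failure probability $1/\log\ell$.

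For (ii), expand (3) at $\theta=0$. The first-order terms agree, so the second-order terms give $\mathbb E\operatorname{tr}G^2\le(1+2\kappa)m$. Shannon entropy dominates collision entropy, so
$$\operatorname{erank}_2(M)\ge\frac{\|M\|_F^4}{\operatorname{tr}(MM^\top)^2}\ge\frac{\|M\|_F^4}{\operatorname{tr}G^2}.$$
The Cauchy–Schwarz inequality completes the proof. ∎

## B Dependent Stream Details

**Roadmap.** We group tokens into windows and show that reads in the second half of a window are dominated by the erasure over the whole window. A matrix martingale replaces these reads by their forecasts, to which Proposition 1 applies.

*Proof of Theorem 2.* Pad the stream as needed with tokens having $q=0$, $\beta=0$ and $D=I$. Fix $t_0\in\{0,T\}$ and put $t_n=t_0+2Tn$. The $n$th window is $(t_{n-1},t_n]$. Let $I_n$ be its second half. Define
$$\widehat A_n=A_{t_n:t_{n-1}},\qquad X_n=\sum_{i\in I_n}A_{i:t_{n-1}}^\top q_iq_i^\top A_{i:t_{n-1}},\qquad C_{n-1}=\mathbb E[X_n\mid\mathcal F_{t_{n-1}}].$$
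Then $0\preceq X_n\preceq TI$ and $\sum_n\operatorname{tr}X_n\le\ell$.

*Window balance.* The matrix $\widehat A_n$ is a product of $4T$ symmetric factors $F_r$ with $0\preceq F_r\preceq I$. Fix a vector $z$. Put $z_0=z$, $z_r=F_rz_{r-1}$, and
$$e_r=|z_{r-1}|^2-|z_r|^2,\qquad e=\sum_re_r=z^\top(I-\widehat A_n^\top\widehat A_n)z .$$
Since $(I-F_r)^2\preceq I-F_r\preceq I-F_r^2$, we have
$$|z_r-z_{r-1}|^2\le z_{r-1}^\top(I-F_r)z_{r-1}\le e_r .$$
By Cauchy–Schwarz, $|z_r-z|^2\le4Te$ for every $r$. Therefore $z^\top(I-F_r)z\le2e_r+8Te$. Summing over the $2T$ factors that belong to $I_n$ gives
$$\sum_{i\in I_n}z^\top(\beta_ik_ik_i^\top+I-D_i)z\le18T^2e .$$
The same bound on $|z_r-z|$ gives
$$z^\top X_nz\le2\sum_{i\in I_n}(q_i^\top z)^2+8T^2e .$$
Taking conditional expectations and using (4), we obtain
$$C_{n-1}\preceq\bar\kappa\;\mathbb E[I-\widehat A_n^\top\widehat A_n\mid\mathcal F_{t_{n-1}}],\qquad\bar\kappa=(36\kappa+8)T^2 .$$

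*Replacing reads by forecasts.* Put
$$S=\sum_nV_{t_{n-1}}X_nV_{t_{n-1}}^\top,\qquad\bar S=\sum_nV_{t_{n-1}}C_{n-1}V_{t_{n-1}}^\top .$$
Let $\theta=1/(4\bar\kappa)$ and $g=(e^{\theta T}-1)/T$. Since $\theta T\le1$, we have $g\le1/(2\bar\kappa)$.

The nonzero eigenvalues of $\bar S$ depend only on the $C_n$ and the products $V_{t_n}^\top V_{t_{n'}}$. These products coincide with those in the dilation of the sequence $(\widehat A_n)$. Proposition 1 for that sequence, with zero final read, gives
$$\mathbb E\operatorname{tr}(e^{g\bar S}-I)\le\frac{g\ell}{1-\bar\kappa g}\le\ell .$$

Convexity gives $e^{\theta Y}\preceq I+gY$ whenever $0\preceq Y\preceq TI$. Applying (F1) conditionally, one window at a time as in Tropp (2011), gives
$$\mathbb E\operatorname{tr}(e^{\theta S-g\bar S}-I)\le0 .$$
Since $\theta S/2$ is the average of $\theta S-g\bar S$ and $g\bar S$, (F3) yields $\mathbb E\operatorname{tr}(e^{\theta S/2}-I)\le\ell$. By Jensen's inequality,
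$$\mathbb E\|S\|\le8\bar\kappa\log(1+\ell).$$

*Reassembling the matrix.* Consider the rows of $M$ indexed by $\bigcup_nI_n$. The entries whose column lies in the same window as their row form a block diagonal matrix. Each block has $T$ rows of norm at most one, so this part has squared norm at most $T$. The remaining entries map $v$ to a vector with squared norm
$$\sum_nx_{t_{n-1}}^\top X_nx_{t_{n-1}}=(Jv)^\top S\,(Jv)\le\|S\|\,|v|^2,$$
by (5). These rows therefore have squared norm at most $2T+2\|S\|$.

The two choices of $t_0$ cover all rows except the first $T$, which contribute at most $T$. Thus
$$\mathbb E\|M\|^2\le5T+32\bar\kappa\log(1+\ell),$$
which implies the theorem. ∎

## C I.I.D. Model Details

Put $\rho=\beta(2-\beta)$ and $\lambda=\lambda_{\min}(\Sigma_K)$. Then $A_t=I-\beta k_tk_t^\top$ and $\Delta_t=\rho k_tk_t^\top$. The rescaled matrix $\widetilde M=(\sqrt\rho/\beta)M$ has input vectors $\tilde b_t=\sqrt\rho\,k_t$. These satisfy $A_tA_t^\top+\tilde b_t\tilde b_t^\top=I$. Telescoping this identity gives
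$$(G-\widetilde M\widetilde M^\top)_{ij}=q_i^\top A_{i:0}A_{j:0}^\top q_j . \tag{9}$$
When $\beta=1$, we have $\widetilde M=M$.

The linear map $\Phi(X)=\mathbb E[A_1XA_1]$ preserves $\preceq$ and is self-adjoint for the trace inner product. It satisfies $\Phi(I)=I-\rho\Sigma_K\preceq(1-\rho\lambda)I$.

### C.1 The Collapse Criterion

**Roadmap.** Corollary 1 bounds the norm from above. Values generated by one fixed linear rule bound it from below.

*Proof of Theorem 3.* Both covariances have trace one, so $\kappa_*\ge1$. Since $A_tq_t=q_t-\beta(k_t^\top q_t)k_t$,
$$\mathbb E[A_tq_tq_t^\top A_t]\preceq2\Sigma_Q+2\Sigma_K\preceq4\kappa_*\Sigma_K .$$
Thus $\widetilde M$ satisfies Assumption 2(a) with $\kappa=4\kappa_*/\rho$. Using $1/\log(1+1/\kappa)\le\kappa+\frac12$, Corollary 1 gives
$$\|\widetilde M\|^2\le(1+o(1))\frac{9\kappa_*}{2\rho}\log\ell$$
with probability tending to one.

By (9), $\|\widetilde M\|_F^2=\ell-\sum_t|A_{t:0}^\top q_t|^2$. The vector $A_tq_t$ has norm at most one and is independent of $A_{t-1:0}$. Hence the subtracted sum has expectation at most
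$$\sum_{t\ge1}\|\Phi^{t-1}(I)\|\le\frac1{\rho\lambda}=o(\ell).$$
Since $\rho\ge\beta$, the lower bound on the stable rank follows.

For the upper bound, choose a unit vector $z$ with $z^\top\Sigma_Qz=\kappa_*\sigma$, where $\sigma=z^\top\Sigma_Kz\ge\lambda$. Take $v_t=k_t^\top z$. Then $x_t-z=A_t(x_{t-1}-z)$, so
$$(Mv)_t=q_t^\top z-q_t^\top A_{t:0}z .$$
Since $\ell\sigma\to\infty$, Chebyshev's inequality gives
$$|v|^2=(1+o_{\mathbb P}(1))\,\ell\sigma,\qquad\sum_t(q_t^\top z)^2=(1+o_{\mathbb P}(1))\,\ell\kappa_*\sigma .$$
Balance and telescoping give
$$\mathbb E\sum_t(q_t^\top A_{t:0}z)^2\le\kappa\sum_t\mathbb E\big(|A_{t-1:0}z|^2-|A_{t:0}z|^2\big)\le\kappa=o(\ell\kappa_*\sigma).$$
Therefore $\|M\|^2\ge(1-o_{\mathbb P}(1))\kappa_*$. Finally, $\|M\|_F^2\le\beta^2\ell/\rho\le\beta\ell$. ∎

### C.2 The Effective Rank

**Roadmap.** We express the effective rank through the logarithmic transform of a limiting law. Theorem 1 at negative $\theta$ bounds this transform from below. A determinant identity bounds it from above.

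*Proof of Theorem 4.* Assumption 2(b) holds with $\kappa=1$ and $m=\ell$. Let $k_{\ell+1}$ be one more independent key. By (9), the matrix $G-MM^\top$ has rank at most $d$, and its expected trace is
$$\sum_{t=1}^\ell\mathbb E|A_{t:0}^\top k_{t+1}|^2=\sum_{t=1}^\ell\mathbb E\big(\|A_{t:0}\|_F^2-\|A_{t+1:0}\|_F^2\big)\le d .$$
Thus $\|M\|_F^2=(1-o_{\mathbb P}(1))\ell$. Corollary 1 now gives the stable-rank bound.

*Reduction to a limiting law.* Let $\mu_\ell$ be the empirical eigenvalue law of $MM^\top$. By Theorem 1, the laws $\mathbb E\mu_\ell$ have a uniformly bounded exponential moment. It is enough to work along a subsequence on which they converge to a law $\nu$. This law has mean one. By (F4), it is also the limit of the mean empirical law of $G$.

Changing token $t$ changes one row of $M$, one column, and a block of rank at most two. By (F4) and the Efron–Stein inequality, $\mu_\ell([0,x])$ has variance $O(1/\ell)$ for every $x$. Hence $\mu_\ell\to\nu$ weakly in probability. The exponential moment gives uniform integrability of $x$ and $x\log x$. The definition of effective rank then gives
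$$\frac{\operatorname{erank}_2(M)}\ell\longrightarrow\exp\Big(-\int x\log x\,d\nu\Big)\quad\text{in probability}. \tag{10}$$

Put $\Lambda_\nu(s)=\int\log(1+sx)\,d\nu(x)$. For $x\ge0$,
$$x\log x=\int_0^\infty\big[x\log(1+s)-\log(1+sx)\big]\frac{ds}{s^2}.$$
Indeed, both sides vanish at $x=0$ and $x=1$, and both have second derivative $1/x$. For each $x$, the integrand has constant sign. Fubini's theorem therefore gives
$$\int x\log x\,d\nu=\int_0^\infty\big[\log(1+s)-\Lambda_\nu(s)\big]\frac{ds}{s^2}. \tag{11}$$

*Lower bound.* Theorem 1 gives $\int e^{-ux}\,d\nu\le\mathbb Ee^{-uN_1}$ for every $u>0$. Since
$$\log(1+sx)=\int_0^\infty(1-e^{-usx})\,e^{-u}\,\frac{du}u,$$
we obtain
$$\Lambda_\nu(s)\ge\mathbb E\log(1+sN_1). \tag{12}$$
By (11), $\int x\log x\,d\nu\le\mathbb E[N_1\log N_1]=-\log c_0$. Together with (10) and Section 3, this proves (i).

*Upper bound.* Fix $s>0$. Put $S_t=\sum_{i\le t}\xi_i\xi_i^\top$ and
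$$P_t=V_t^\top(I+sS_t)^{-1}V_t,\qquad P_t^-=V_t^\top(I+sS_{t-1})^{-1}V_t .$$
Then $P_0=I$. The matrix $S_{t-1}$ is supported on the blocks before $t$, and $B_t=k_tk_t^\top$. This fact and the rank-one update formulas give
$$P_t^-=A_tP_{t-1}A_t+k_tk_t^\top,\qquad P_t^{-1}=(P_t^-)^{-1}+s\,q_tq_t^\top,$$
$$\det(I+sG)=\prod_{t=1}^\ell(1+s\,q_t^\top P_t^-q_t).$$

Let $a>1$ solve $a(a-1)=2s$, and put $h=s/a$, so that $1+h=(1+a)/2$. Define $R_t=I-(I+hP_t)^{-1}$, and define $R_t^-$ from $P_t^-$ in the same way.

The matrix $I+hP_t^-$ is the direct sum of the scalar $1+h$ and the compression of $I+hP_{t-1}$ to $k_t^\perp$. The cofactor formula gives
$$\det(I+hP_t^-)=(1+h)\,(1-k_t^\top R_{t-1}k_t)\det(I+hP_{t-1}).$$
Next, $\det P_t^-=(1+sq_t^\top P_t^-q_t)\det P_t$ and $((P_t^-)^{-1}+hI)^{-1}=R_t^-/h$. Applying the determinant lemma to $P_t^{-1}+hI$ gives
$$(1+s\,q_t^\top P_t^-q_t)\det(I+hP_t)=(1+a\,q_t^\top R_t^-q_t)\det(I+hP_t^-).$$
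Multiply these identities over $t$, and use $\det(I+hP_\ell)\ge1$. We obtain
$$\det(I+sG)\le(1+h)^{\ell+d}\prod_{t=1}^\ell(1-k_t^\top R_{t-1}k_t)(1+a\,q_t^\top R_t^-q_t). \tag{13}$$

Put $w_t=\mathbb E\operatorname{tr}(\Sigma R_t)$ and $w_t^-=\mathbb E\operatorname{tr}(\Sigma R_t^-)$, which lie in $[0,1]$. The key $k_t$ is independent of $R_{t-1}$, and the query $q_t$ is independent of $R_t^-$. By Jensen's inequality, the expected logarithms of the two factors in (13) are at most $\log(1-w_{t-1})$ and $\log(1+aw_t^-)$.

The difference $R_t^--R_t$ has rank at most one and lies between $0$ and $I$. Hence $w_t^-\le w_t+\|\Sigma\|$. The arithmetic–geometric mean inequality gives
$$(1+aw_t^-)(1-w_t)\le\frac{(1+a+a\|\Sigma\|)^2}{4a}.$$
Pair the factors in this way. The two unpaired end factors contribute at most $\log(1+a)$. Dividing by $\ell$ and using $d/\ell\to0$ and $\|\Sigma\|\to0$, we conclude that
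$$\Lambda_\nu(s)\le\Lambda_*(s):=\log\frac{(1+a)^3}{8a}. \tag{14}$$

*Evaluating the constants.* Differentiation gives
$$\Lambda_*'(s)=\frac2{a(a+1)}=1-3s+13s^2-67s^3+O(s^4).$$
The first four moments of $N_1$ are $1,3,13,75$. Comparing the expansions of (12) and (14) at $s=0$ proves the assertion about moments.

By (11), (14) and integration by parts,
$$\int x\log x\,d\nu\ge\int_0^\infty\Big[\frac1{1+s}-\Lambda_*'(s)\Big]\frac{ds}s .$$
Over $(\varepsilon,\infty)$, the first term integrates to $-\log\varepsilon+o(1)$. In the variable $a$, with $a(\varepsilon)=1+2\varepsilon+O(\varepsilon^2)$, the second term integrates to
$$\int_{a(\varepsilon)}^\infty\Big[\frac1{a-1}+\frac3{a+1}-\frac4a+\frac2{a^2}\Big]da=-\log\varepsilon-4\log2+2+o(1).$$
Thus $\int x\log x\,d\nu\ge4\log2-2$. Equation (10) now proves (ii). ∎

### C.3 Memory and Rank

**Roadmap.** Each cut of the sequence carries rank at most $d$. For DeltaNet, the mean lag telescopes. For a scalar mask, the leading covariance direction forces a large norm.

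*Proof of Theorem 5.* (i) Let $H_t$ be the submatrix of $M$ with rows $i>t$ and columns $j\le t$. It factors through the state $x_t$, so its rank is at most $d$. Entry $(i,j)$ belongs to exactly $i-j$ of these submatrices. Therefore
$$\operatorname{mem}(M)=\sum_{t<\ell}\|H_t\|_F^2\le d(\ell-1)\|M\|^2 .$$

(ii) Independence gives $p_n:=\mathbb EM_{j+n,j}^2=\operatorname{tr}(\Sigma\,\Phi^n(\Sigma))$. Put
$$r_n=\operatorname{tr}(\Sigma\,\Phi^n(I)),\qquad u_n=\operatorname{tr}\Phi^n(I).$$
Since $\Sigma=I-\Phi(I)$ and $\Phi$ is self-adjoint, we have $p_n=r_n-r_{n+1}$ and $r_n=u_n-u_{n+1}$. Also $u_1=d-1$ and $u_n\le(d-1)(1-\lambda)^{n-1}$. Summation by parts gives
$$\sum_{n\ge1}np_n=d-1,\qquad\sum_{n\ge1}n^2p_n\le2\sum_{n\ge1}u_n\le\frac{2(d-1)}\lambda .$$
Hence
$$\mathbb E\operatorname{mem}(M)=\sum_{n\ge1}(\ell-n)_+\,n\,p_n\ge\ell(d-1)\Big(1-\frac2{\ell\lambda}\Big).$$
Corollary 1 with $\kappa=1$ gives $\mathbb E\|M\|^2\le(1+o(1))\log_2\ell$, which proves (ii).

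(iii) Condition on $L$, and write $M=L\odot QK^\top$. The mask is itself a recurrence (1) with state dimension one. Since $\mathbb E(q_i^\top k_j)^2=\operatorname{tr}\Sigma^2$, part (i) gives
$$\mathbb E\operatorname{mem}(M)=\operatorname{tr}\Sigma^2\cdot\operatorname{mem}(L)\le\ell\operatorname{tr}\Sigma^2\cdot\|L\|^2 .$$

Let $z$ be a leading unit eigenvector of $\Sigma$. Choose unit vectors $\phi,\psi$ with $\phi^\top L\psi=\|L\|$. Define $f_i=\phi_i\,q_i^\top z$ and $g_j=\psi_j\,k_j^\top z$. Independence of the queries and keys gives
$$\mathbb E\,f^\top Mg=\|\Sigma\|^2\|L\|,\qquad\mathbb E\,|f|^2|g|^2=\|\Sigma\|^2 .$$
By Cauchy–Schwarz, $\mathbb E\|M\|^2\ge\|\Sigma\|^2\|L\|^2$. Average the two bounds over $L$ and divide. ∎
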